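\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}

\title{Two Hidden Channels Suffice for the Delay-to-Jet Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a differential equation from a scalar time series requires the derivatives of the signal, which must be computed from a window of $m$ delayed samples. Slote and Fish showed that, when the window determines the state, this delay-to-jet map is exactly a two-layer Kolmogorov--Arnold network with $2m+1$ hidden units, each reading the whole window. Under the same hypothesis we reduce the width to $2\lfloor\delta\rfloor+1$, where $\delta$ is the Hausdorff dimension of the attractor. We then show that the hidden units can be delayed copies of one another. On a $d$-dimensional invariant manifold with only countably many points of short period, and for almost every sensor, two time-invariant nonlinear filters of length $d+1$ suffice at the Takens length $m=2d+1$. One filter suffices once $m\ge3d+1$. Like Kolmogorov's, these inner layers serve every continuous target. Among layers with that property, and for $d\ge2$, the width, the filter length and the number of filters are all optimal. We also prove that, for almost every smooth sensor, a one-layer network cannot even approximate the velocity from a window of any prescribed length.
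\end{abstract}

\section{Introduction}

Methods that discover governing equations from data regress one derivative of a signal on the others \cite{sindy}. When sampling is coarse, finite differences do not supply these derivatives. Delay embedding does: a long enough window of samples determines the state \cite{takens,syc}, and the state determines the \emph{jet} $(x,x',\dots,x^{(p)})$.

Slote and Fish \cite{sf} learn the map from window to jet with a Kolmogorov--Arnold network (KAN), which has a univariate function on every edge \cite{kan}. Their main theoretical result, Proposition~S3.11, shows that the map is exactly a KAN of shape $m\to2m+1\to p+1$, and that spline KANs approximate it. The proof extends the map to a cube in $\R^m$ and applies Kolmogorov's theorem \cite{kolmogorov}. This leaves two features of the problem unused. The windows fill a set of low dimension, and successive windows are shifts of one another. We determine how much of the network these features remove.

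\paragraph{Related work.}
Ostrand \cite{ostrand} proved that $2d+1$ terms suffice on a compact metric space of covering dimension $d$, and Sternfeld \cite{sternfeld} proved this optimal for $d\ge2$. Ostrand's inner functions are multivariate, so they do not form a KAN layer. His additive version concerns product spaces and again gives $2m+1$ here. Lorentz \cite{lorentz} and Sprecher \cite{sprecher} tie inner functions together, but keep $2m+1$ units that each read all $m$ inputs. Other work addresses the regularity of the edges \cite{sh,song}, and convolutional KANs have been studied empirically \cite{conv}. On the dynamical side, Gutman, Qiao and Szab\'o \cite{gqs} and Gutman, Levin and Meyerovitch \cite{glm} prove delay embedding theorems for continuous sensors; the latter use Ostrand's covers. Bara\'nski, Gutman and \'Spiewak \cite{bgs} show that $d+1$ delays determine almost every state. These theorems give injectivity but no formula for the inverse.

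\paragraph{Our contribution.}
Theorem~\ref{thm:main}(i) makes the width independent of $m$, with no new hypothesis. Theorem~\ref{thm:main}(ii) replaces the dense inner layer by one or two short filters. The filters are in general too short to determine the state, yet the representation is exact at every state. Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp} give matching lower bounds. They also show that a second layer is generically necessary at every window length; Lemma~S3.6 of \cite{sf} treats two closely spaced samples of $\ddot x=g(x)$. Table~\ref{tab:sizes} compares the networks, and Notes~\ref{s:criterion}--\ref{s:lower} contain the proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\toprule
 & Window & Hidden units & Samples per unit & Hidden channels\\
\midrule
Slote and Fish & any injective & $2m+1$ & $m$ & $2m+1$\\
Theorem~\ref{thm:main}(i) & any injective & $2d+1$ & $m$ & $2d+1$\\
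Theorem~\ref{thm:main}(ii) & $2d+1\le m\le3d$ & $2d+1$ & $d+1$ & $2$\\
Theorem~\ref{thm:main}(ii) & $m\ge3d+1$ & $2d+1$ & $d+1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Exact two-layer representations on a $d$-dimensional invariant manifold. The last two rows hold for almost every sensor and are optimal in the sense of Corollary~\ref{cor:sharp}.}
\label{tab:sizes}
\end{table}

\section{Methods}

\subsection{Delay and differential embeddings}

Let $\varphi^t$ be the flow of $\dot s=f(s)$ on a smooth manifold $M\subset\R^N$, and let $\A$ be a nonempty compact invariant set. A sensor $h:M\to\R$ produces the signal $x(t)=h(s(t))$. We assume $f,h\in C^p$ with $p\ge1$. Then $x^{(k)}(t)=(\mathcal L_f^kh)(s(t))$ for $k\le p$, and the Lie derivatives $\mathcal L_f^kh$ are continuous. Fix $\tau>0$ and put
\[
 T=\varphi^{-\tau},\qquad \Phi_m(s)=\bigl(h(s),h(Ts),\dots,h(T^{m-1}s)\bigr).
\]
The sensor and all powers of $T$ are Lipschitz on $\A$. Write $\delta$ for the Hausdorff dimension of $\A$ and $d\ge\delta$ for its upper box dimension. Set
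\begin{equation}\label{eq:r}
 D=\lfloor\delta\rfloor,\qquad r=\text{the least integer greater than } d+\frac{\delta}{D+1}.
\end{equation}
If $\A$ is a smooth manifold, then $D=d$ and $r=d+1$. We use three hypotheses, each only where stated.
\begin{itemize}
\item[(H1)] $\Phi_m$ is injective on $\A$. This is the hypothesis of \cite{sf}.
\item[(P)] $T$ has at most countably many points of period at most $2r+2D$ in $\A$.
\item[(S)] $f$ is $C^\infty$, and $\A$ contains a $C^\infty$ submanifold $U$ of dimension $\nu$, $2\le\nu\le m$, to which $f$ is tangent. For some $s_0\in U$ the points $s_0,Ts_0,\dots,T^{m-1}s_0$ are distinct.
\end{itemize}
If $\A$ contains only countably many equilibria and closed orbits, (P) holds for all but countably many $\tau$. Hypothesis (S) is used only for lower bounds.

We use the notion of genericity of Sauer, Yorke and Casdagli \cite{syc}. A property holds for \emph{almost every sensor} if, for each $h_0$ in the stated smoothness class and each sufficiently large $J$, it holds for $h=h_0+P$ for Lebesgue-almost every polynomial $P$ on $\R^N$ of degree at most $J$. Open sets of sensors refer to norms on a compact neighborhood of $\A$. A property that fails on a nonempty open set does not hold for almost every sensor.

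\subsection{Architecture}

An \emph{inner layer} of width $n$ consists of hidden units $u_q(\mathbf y)=\sum_{i=0}^{m-1}\psi_{q,i}(y_i)$, $1\le q\le n$, with continuous edges $\psi_{q,i}$. Its \emph{fan-in} is the largest number of nonconstant edges entering a unit. The layer is \emph{convolutional}, with $C$ channels of length $\ell$, if there are signals
\begin{equation}\label{eq:filter}
 z_c(t)=\sum_{i=0}^{\ell-1}\psi_{c,i}\bigl(x(t-i\tau)\bigr),\qquad 1\le c\le C,
\end{equation}
such that every unit has the form $z_c(t-j\tau)$ with $0\le j\le m-\ell$.

\begin{definition}
An inner layer is \emph{universal} if every $g\in C(\A)$ can be written as $g=\sum_q\Psi_q\circ u_q\circ\Phi_m$ with continuous $\Psi_q:\R\to\R$.
\end{definition}

Taking $g=\mathcal L_f^kh$ for $k=0,\dots,p$ shows that a universal layer represents the whole jet exactly, by a KAN of shape $m\to n\to p+1$ with a shared inner layer.

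\subsection{Baselines}

The inner layer of \cite{sf} is Kolmogorov's, so it is universal. The relevant known lower bound is Sternfeld's theorem \cite{sternfeld}. It states that if $X$ is a compact metric space of covering dimension $d\ge2$, and $v_1,\dots,v_n\in C(X)$ are such that every $g\in C(X)$ equals $\sum_q\Psi_q\circ v_q$ with continuous $\Psi_q$, then $n\ge2d+1$.

\section{Results}

\subsection{Exact representation}

\begin{theorem}[Reduced Kolmogorov--Arnold structure of the delay-to-jet map]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{Width.} Under (H1) there is a universal inner layer of width $2\min\{D,m\}+1$.
\item \emph{Two channels.} Assume (P). For almost every $C^p$ sensor there are two channels $z_1,z_2$ of length $r$ such that any $2D+1$ of the units $z_c(t-j\tau)$, $c\in\{1,2\}$, $0\le j\le2D$, form a universal inner layer. In particular, for $0\le k\le p$ and along every trajectory in $\A$,
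\begin{align}
 x^{(k)}(t)&=\sum_{j=0}^{D}\Psi_{k,1,j}\bigl(z_1(t-j\tau)\bigr)+\sum_{j=0}^{D-1}\Psi_{k,2,j}\bigl(z_2(t-j\tau)\bigr)\label{eq:two}\\
 &=\sum_{j=0}^{2D}\widetilde\Psi_{k,j}\bigl(z_1(t-j\tau)\bigr).\label{eq:one}
\end{align}
The first formula reads $r+D$ samples and the second reads $r+2D$.
\item \emph{Edges.} In both parts the inner edges are nondecreasing, and the outer edges for a target $g$ can be chosen with $\|\Psi_q\|_\infty\le2\|g\|_\infty$. Spline KANs with the same units and the same sharing of edges approximate the jet uniformly on $\A$ to any accuracy.
\end{enumerate}
\end{theorem}

On a $d$-manifold, \eqref{eq:two} reads exactly the $2d+1$ samples of Takens' theorem. For a fractal example, suppose $2\le\delta\le d<9/4$, a range that contains the usual numerical estimate for the Lorenz attractor. Then $r=3$. On a window of seven samples, the representation in \cite{sf} has $15$ units and $105$ inner edges. Formula \eqref{eq:one} uses one filter with three edges, read at five delays.

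\subsection{Lower bounds}

\begin{theorem}[Obstructions]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{Width.} For every integer $d\ge1$ there is a polynomial vector field with a compact invariant set of Hausdorff and box dimension $d$, satisfying (P) for all $\tau$, with the following property. For a nonempty $C^{2d}$-open set of sensors and some $\varepsilon>0$, every two-layer KAN of width at most $2d$, on any window, has uniform error at least $\varepsilon$ for the jet of order $2d$.
\item \emph{Fan-in below the dimension.} Assume (S). For almost every $C^\infty$ sensor there is $\varepsilon>0$ such that every two-layer KAN of fan-in less than $\nu$, whatever its width, has uniform error at least $\varepsilon$ for the velocity $x'$. This includes every one-layer KAN.
\item \emph{Fan-in equal to the dimension.} Assume (S). For a nonempty $C^1$-open set of $C^\infty$ sensors, no inner layer of fan-in at most $\nu$ is universal, whatever its width.
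\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal architecture]\label{cor:sharp}
Let $\A$ be a compact invariant $C^\infty$ manifold of dimension $d\ge2$, and let $m\ge2d+1$. Assume (P), and (S) with $U=\A$. If almost every $C^\infty$ sensor is to admit a universal inner layer, then the least possible width is $2d+1$ and the least possible fan-in is $d+1$. The least possible number of channels is
\[
 2\quad\text{for }2d+1\le m\le3d,\qquad 1\quad\text{for }m\ge3d+1.
\]
A single layer attains all three minima.
\end{corollary}

\section{Discussion}

\paragraph{Why short filters suffice.}
In Kolmogorov's construction a unit fails where one of its inputs lies near a grid value, and each failure must be outvoted by a working unit. A filter of length $d+1$ can also fail because two states share its input. This second failure costs half as much, since the outer edge can be set to zero there. With two channels it affects at most two units, so both events cost at most two votes. For almost every sensor, at most $d$ events occur in any window. Hence $2d+1$ units keep a margin of one.

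\paragraph{Other targets.}
The same filters serve every continuous function of the state, including future samples and hidden variables. Only the outer edges change. On a stream sampled at interval $\tau$, each new sample costs at most $2r$ evaluations of inner edges.

\paragraph{Limitations.}
As in \cite{sf}, the edges are only continuous, and we obtain no spline rate and no guarantee about training. Theorem~\ref{thm:main}(ii) does not certify a particular sensor. Theorem~\ref{thm:lower}(iii) concerns universal layers, and does not exclude fan-in $d$ for a network built for the jet alone. For fractal attractors we do not know whether the filter length \eqref{eq:r} is optimal.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{A superposition criterion for non-injective windows}\label{s:criterion}

The next lemma uses Kolmogorov's separation of boxes \cite{kolmogorov}, Kahane's Baire category argument \cite{kahane} and Sternfeld's duality with measures \cite{sternfeld}. What it adds is that units may share edges and may have non-injective inputs.

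\medskip\noindent\textit{Setting.}
Let $I$ be a compact interval. For $1\le q\le n$ let $\Pi_q=(\Pi_{q,0},\dots,\Pi_{q,\ell-1}):\A\to I^\ell$ be continuous, and assign to $q$ a channel $c(q)$. For each channel $c$ and each $i<\ell$ fix a dense set $Q_{c,i}\subset\R$. Call $q$ \emph{cut} at $s$ if $\Pi_{q,i}(s)\in Q_{c(q),i}$ for some $i$. Call $q$ \emph{blind} at $s$ if $\Pi_q(s)=\Pi_q(s')$ for some $s'\ne s$. A unit may be both.

\begin{lemma}[Weighted majority]\label{lem:criterion}
Suppose that for every $s\in\A$,
\begin{equation}\label{eq:votes}
 2\,\#\{q\text{ cut at }s\}+\#\{q\text{ blind at }s\}\le n-1.
\end{equation}
Then the following holds for a residual set of tuples $(\psi_{c,i})$ of continuous nondecreasing functions on $I$, in the uniform metric. With $v_q=\sum_i\psi_{c(q),i}\circ\Pi_{q,i}$, every $g\in C(\A)$ equals $\sum_q\Psi_q\circ v_q$ for continuous $\Psi_q$ with $\|\Psi_q\|_\infty\le2\|g\|_\infty$.
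\end{lemma}

\begin{proof}
\emph{Step 1: gaps and boxes.}
For $k\ge1$ put
\[
 E_{q,k}=\{s:\Pi_q(s)=\Pi_q(s')\text{ for some }s'\in\A\text{ with }|s-s'|\ge1/k\}.
\]
These sets are compact, and they increase to the set $E_q$ where $q$ is blind. Fix $k$. Choose finite sets $\Gamma_{c,i}\subset Q_{c,i}$ that meet every subinterval of $I$ of length $1/k$. Let $V_{c,i}$ be the open $\eta$-neighborhood of $\Gamma_{c,i}$, and let $B_{q,k}$ be the set of $s$ with $\Pi_{q,i}(s)\in V_{c(q),i}$ for some $i$. For small $\eta$,
\begin{equation}\label{eq:thick}
 \sum_q\bigl(2\cdot\one_{B_{q,k}}+\one_{E_{q,k}}\bigr)\le n-1\quad\text{on }\A.
\end{equation}
Otherwise, as $\eta\to0$, some sequence of violating points would converge and involve fixed sets of indices. Since the $\Gamma_{c,i}$ and $E_{q,k}$ are closed, its limit would violate \eqref{eq:votes}.

Fix such an $\eta$, so small that the components of each $V_{c,i}$ are shorter than $1/k$. Each $I\setminus V_{c,i}$ is a finite union of disjoint closed intervals shorter than $1/k$. The products of these intervals over $i$ are the \emph{level-$k$ boxes} of channel $c$. If $s\notin B_{q,k}$, then $\Pi_q(s)$ lies in a level-$k$ box of channel $c(q)$.

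\emph{Step 2: separating the boxes.}
Let $\mathcal O_k$ be the set of tuples such that, for each $c$, the map $\mathbf y\mapsto\sum_i\psi_{c,i}(y_i)$ sends the level-$k$ boxes of $c$ to pairwise disjoint sets. These images are compact, so $\mathcal O_k$ is open.

For all large $k$, a given tuple is uniformly close to one in which each $\psi_{c,i}$ takes strictly increasing constant values on the successive intervals of $I\setminus V_{c,i}$ and is affine between them. Distinct boxes give distinct linear forms in these constants. An arbitrarily small change of the constants therefore puts the tuple in $\mathcal O_k$. So $\bigcup_{k\ge k_0}\mathcal O_k$ is open and dense for every $k_0$. The space of tuples is complete, and a residual set of tuples lies in infinitely many $\mathcal O_k$. Fix one of them.

\emph{Step 3: testing against a measure.}
Let $\mu=\sigma|\mu|$ be a finite signed Borel measure on $\A$, with $\sigma=\pm1$, and let $\varepsilon>0$. Choose $k_0$ and compact sets
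\[
 K_q^\pm\subset\{\sigma=\pm1\}\setminus E_q,\qquad K_q^0=E_{q,k_0},
\]
whose union $K_q$ satisfies $|\mu|(\A\setminus K_q)<\varepsilon$. Since $q$ is not blind on $K_q^\pm$, the compact sets $\Pi_q(K_q^+)$, $\Pi_q(K_q^-)$ and $\Pi_q(K_q^0)$ are pairwise disjoint. Take $k\ge k_0$ such that the tuple lies in $\mathcal O_k$ and, for each $q$, no level-$k$ box meets two of these three sets.

There is then a continuous $\Psi_q:\R\to[-1,1]$ equal to $1$, $-1$ and $0$ on the images of the boxes that meet the first, second and third set respectively. Off $B_{q,k}$, the product $\sigma\Psi_q(v_q)$ equals $1$ on $K_q^\pm$ and $0$ on $K_q^0\subset E_{q,k}$. It is at least $-1$ everywhere. Hence
\[
 \sigma\,\Psi_q(v_q)\ge1-\one_{E_{q,k}}-2\cdot\one_{B_{q,k}}-2\cdot\one_{\A\setminus K_q}.
\]
Summing over $q$, integrating against $|\mu|$ and using \eqref{eq:thick} gives
\[
 \int\sum_q\Psi_q(v_q)\,d\mu\ge\|\mu\|-2n\varepsilon .
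\]

\emph{Step 4: duality.}
Define $L:C_b(\R)^n\to C(\A)$ by $L\Psi=\sum_q\Psi_q\circ v_q$, with the norm $\max_q\|\Psi_q\|_\infty$ on the domain. Step~3 shows that $\|L^*\mu\|\ge\|\mu\|$ for all $\mu\in C(\A)^*$. For a bounded operator between Banach spaces, this inequality implies that the image of the open unit ball contains the open unit ball \cite[Theorem~4.13]{rudin}. The lemma follows by scaling.
\end{proof}

\section{General position along orbits and the representation theorem}\label{s:position}

We first record the perturbation argument of \cite{syc} in the form we need.

\begin{lemma}[Overdetermined conditions]\label{lem:over}
Let $w_1,\dots,w_n:\A^{b+1}\to\A$ be Lipschitz maps, called \emph{sites}. Consider $\kappa$ affine equations in $h(w_1(\zeta)),\dots,h(w_n(\zeta))$, with constant coefficients and independent linear parts. Suppose $\kappa>\delta+bd$ and $J\ge n-1$. Then for almost every $P$ of degree at most $J$, the equations for $h=h_0+P$ have no solution $\zeta$ at which the sites are pairwise distinct.
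\end{lemma}

\begin{proof}
In the coefficient vector $\theta$ of $P$ the equations read $A(\zeta)\theta=a(\zeta)$, with $A$ and $a$ Lipschitz. Polynomials of degree at most $J$ interpolate arbitrary data at $n$ distinct points. So $A(\zeta)$ has rank $\kappa$ wherever the sites are distinct. Cover the set of such $\zeta$ by countably many compact sets $Z\subset\A^{b+1}$, on each of which a fixed $\kappa\times\kappa$ submatrix $A'$ has determinant bounded away from zero.

Split $A=(A',A'')$ and $\theta=(\theta',\theta'')$ accordingly. For fixed $\theta''$, the vectors $\theta'$ that admit a solution in $Z$ form the image of $Z$ under the Lipschitz map $(A')^{-1}(a-A''\theta'')$. The product inequality $\dim_H(X\times Y)\le\dim_HX+\overline{\dim}_BY$ \cite[Chapter~7]{falconer} gives $\dim_HZ\le\delta+bd<\kappa$. So this image is null in $\R^\kappa$. The set of all $\theta$ that admit a solution in $Z$ is closed, and Fubini's theorem shows that it is null.
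\end{proof}

Fix a countable set $Q\subset\R$. For $s\in\A$, a \emph{hit} is an index $0\le j<r+2D$ with $h(T^js)\in Q$. A \emph{collision} is an index $0\le j\le2D$ such that $\Phi_r(T^js)=\Phi_r(y)$ for some $y\in\A\setminus\{T^js\}$. We call such a $y$ a \emph{partner}.

Partitions whose boundaries meet each orbit a bounded number of times are a familiar tool in topological dynamics; see \cite{lind}. Here the boundaries must be level sets of the sensor, and collisions must fit within the same bound.

\begin{lemma}[At most $D$ events]\label{lem:events}
Assume (P). For almost every sensor, the number of hits plus the number of collisions is at most $D$ at every $s\in\A$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the countable invariant set of points of period at most $2r+2D$. We exclude countably many null sets of perturbations. The number of sites in each application of Lemma~\ref{lem:over} is bounded in terms of $r$ and $D$, so one threshold for $J$ serves for all of them.

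\emph{Step 1: short periods and self-collisions.}
For almost every sensor:
\begin{enumerate}[label=(\alph*),nosep]
\item $h$ is injective on $\mathcal P$, and $h(\mathcal P)\cap Q=\emptyset$;
\item $\Phi_r(y)\ne\Phi_r(y')$ whenever $y\notin\mathcal P$ and $y'\in\mathcal P$;
\item $\Phi_r(y)\ne\Phi_r(T^jy)$ whenever $y\notin\mathcal P$ and $0<|j|<r+2D$.
\end{enumerate}
Statement (a) excludes countably many hyperplanes. For (b), fix $y'$. Each of the $r$ equations $h(T^iy)=h(T^iy')$ contains a site $T^iy$ that occurs in no other. For (c) we may take $j>0$. The sites $T^iy$, $0\le i<r+j$, are distinct, and the $r$ equations $h(T^{i+j}y)=h(T^iy)$ form a triangular system. In both cases Lemma~\ref{lem:over} applies with $b=0$, since $r>\delta$.

By (a) and (b), points of $\mathcal P$ have no hits and no collisions.

\emph{Step 2: the partners.}
Suppose that $s\notin\mathcal P$ violates the lemma. Select $k_0$ hits and $k_1$ collisions with $k_0+k_1=D+1$, and select one partner for each of these collisions. The set $S=\{T^js:0\le j<r+2D\}$ has $r+2D$ points.

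By (b), no partner lies in $\mathcal P$. The partners are distinct, because a common partner of $j\ne j'$ would give $\Phi_r(T^js)=\Phi_r(T^{j'}s)$, contrary to (c). Moreover, if $y$ is the partner of $j$, then $T^iy\notin S$ for $0\le i<r$. Indeed, $T^iy=T^{j'}s$ would give $y=T^{j'-i-j}(T^js)$. The exponent is nonzero and has absolute value less than $r+2D$, again contrary to (c).

Group the partners into $b$ classes according to their $T$-orbits, so that $0\le b\le D+1$. Let $Y$ be a class and put $Y_i=Y\cup TY\cup\dots\cup T^iY$. We claim that $|Y_{r-1}|\ge|Y|+r-1$. If not, $Y_{i+1}=Y_i$ for some $i<r-1$. Then $Y_i$ is an invariant set with fewer than $r+D$ points, which forces $Y\subset\mathcal P$. This proves the claim. The partner windows therefore contain at least $k_1+b(r-1)$ distinct points, all outside $S$.

\emph{Step 3: counting equations.}
Each of these points $w$ gives one equation $h(w)=h(w')$ with $w'\in S$, and $w$ occurs in no other equation. Each selected hit gives an equation $h(T^js)=\lambda$ with $\lambda\in Q$, and these involve distinct points of $S$. We obtain
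\[
 \kappa\ge D+1+b(r-1)
\]
equations with independent linear parts. Every point involved is a fixed iterate of $s$ or of one of $b$ class representatives. It is therefore a Lipschitz function of a point of $\A^{b+1}$.

The quantity $D+1+b(r-1)-(\delta+bd)$ is affine in $b$. It is positive at $b=0$ because $\delta<D+1$. At $b=D+1$ it equals $(D+1)(r-d)-\delta$, which is positive by \eqref{eq:r}. Hence $\kappa>\delta+bd$. There are only countably many choices of indices, exponents and values $\lambda$, and Lemma~\ref{lem:over} excludes each of them for almost every sensor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I$ be a compact interval containing $h(\A)$.

(i) Put $D'=\min\{D,m\}$. Then $\dim_H\Phi_m(\A)<D'+1$. Take $n=2D'+1$ units, each with its own channel, with $\Pi_q=\Phi_m$ and $Q_{q,i}=\omega_q+\mathbb Q$ for some $\omega\in\R^n$. By (H1) no unit is ever blind. If distinct units $q_0,\dots,q_{D'}$ are cut at the same point, then for some indices $i_0,\dots,i_{D'}$,
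\[
 (\omega_{q_0},\dots,\omega_{q_{D'}})\in\mathbb Q^{D'+1}+\{(y_{i_0},\dots,y_{i_{D'}}):\mathbf y\in\Phi_m(\A)\}.
\]
The set on the right is null in $\R^{D'+1}$. So for almost every $\omega$, at most $D'$ units are cut at any point. Thus \eqref{eq:votes} holds, and Lemma~\ref{lem:criterion} applies.

(ii) Choose pairwise disjoint countable dense sets $Q_{c,i}$ for $c\in\{1,2\}$ and $0\le i<r$. Let $Q$ be their union, and let $h$ satisfy the conclusion of Lemma~\ref{lem:events}. Given $n=2D+1$ pairs $q=(c,j)$, put $c(q)=c$ and $\Pi_q=\Phi_r\circ T^j$. Then $v_q(s(t))=z_c(t-j\tau)$.

If $(c,j)$ is cut at $s$, then $h(T^{j+i}s)\in Q_{c,i}$ for some $i$, so $j+i$ is a hit. Because the sets $Q_{c,i}$ are disjoint, this hit determines $c$ and $i$, and hence $j$. So there are no more cut units than hits. If $(c,j)$ is blind at $s$, then $j$ is a collision, and at most two units have the same $j$. The left side of \eqref{eq:votes} is therefore at most $2D=n-1$. Apply Lemma~\ref{lem:criterion}, and intersect the residual sets over the finitely many choices of $n$ pairs.

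(iii) Monotonicity and the bound on $\Psi_q$ come from Lemma~\ref{lem:criterion}. The passage to splines is as in \cite{sf}. The finitely many outer edges for the jet are uniformly continuous on a compact neighborhood of the ranges of the units. Replacing each inner function by a sufficiently close spline, the same one at each occurrence, changes the output by less than $\varepsilon/2$. Replacing each outer edge by a spline within $\varepsilon/(2n)$ on that neighborhood changes it by at most $\varepsilon/2$ more.
\end{proof}

\section{Obstructions to smaller networks}\label{s:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\A$ be the $d$-skeleton of the simplex of probability vectors $(s_0,\dots,s_{2d+2})$. The van Kampen--Flores theorem states that every continuous map $\A\to\R^{2d}$ identifies two points that lie in disjoint faces \cite[Theorem~5.1.1]{matousek}. The same complex is used for a sharpness result in \cite{glm}. Put
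\[
 h(s)=\sum_j j\,s_j,\qquad \dot s_j=s_j\bigl(j-h(s)\bigr).
\]
The solution from $s\in\A$ is $s_j(t)=s_je^{jt}/Z_s(t)$, where $Z_s(t)=\sum_js_je^{jt}$. Every face is invariant, and $x=(\log Z_s)'$. The velocity $x'$ is the variance of $j$ under $s(t)$, which is positive off the vertices. So the vertices are the only periodic points, and (P) holds.

Since $Z_s(0)=1$, the jet of order $2d$ at $s$ determines $Z_s^{(l)}(0)=\sum_js_jj^l$ for $0\le l\le2d+1$. The difference of two points of $\A$ has at most $2d+2$ nonzero entries. By the Vandermonde determinant, the jet is injective on $\A$.

Pairs of points in disjoint faces form a compact set. Their jets therefore differ by at least some $2\varepsilon>0$ in the maximum norm, uniformly over sensors that are $C^{2d}$-close to $h$. A network with at most $2d$ hidden units gives the same output on one such pair. Its error at one of the two points is at least $\varepsilon$.
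\end{proof}

For $S\subset\{0,\dots,m-1\}$ write $\Phi_S=(h\circ T^j)_{j\in S}$. Each output of a two-layer KAN of fan-in at most $\ell\le m$ has the form
\begin{equation}\label{eq:sums}
 \sum_{|S|=\ell}F_S\circ\Phi_S,\qquad F_S\in C_b(\R^\ell).
\end{equation}
We prove the remaining bounds for all such sums. The first proof adapts the counting of Taylor coefficients that goes back to Hilbert \cite{hilbert}. Obstructions to superpositions with fixed smooth inner functions are due to Vitushkin and Henkin \cite{vh}. The additional point here is that the target $\mathcal L_fh$ changes together with the inputs.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Since $Ts_0\ne s_0$, we have $f(s_0)\ne0$. Choose coordinates $\xi\in\R^\nu$ on $U$, centered at $s_0$, in which $f=\partial_1$. Put $H_j=h\circ T^j|_U$. The target is $\partial_1H_0$.

\emph{Step 1: formal solutions are exceptional.}
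Let $\mathcal R_k$ be the space of polynomials in $\xi$ of degree at most $k$. For $\mathbf P=(P_0,\dots,P_{m-1})\in\mathcal R_{k+1}^m$, let $V(\mathbf P)\subset\mathcal R_k$ be spanned by the truncations to degree $k$ of the products
\[
 \prod_j\bigl(P_j-P_j(0)\bigr)^{\alpha_j},\qquad|\alpha|\le k,\quad\#\{j:\alpha_j\ne0\}\le\nu-1.
\]
There are $O(k^{\nu-1})$ such products. Let $\mathcal B=\{\mathbf P:\partial_1P_0\in V(\mathbf P)\}$.

Suppose that $\partial_1P_0$ is the combination of these truncated products with coefficients $c_\alpha$. For $l\le k$, the degree-$l$ part of this identity expresses $\partial_1$ of the degree-$(l+1)$ part of $P_0$ in terms of the $c_\alpha$ and the parts of $\mathbf P$ of degree at most $l$. By induction, $P_0$ is a polynomial function of the $c_\alpha$, of $P_0|_{\xi_1=0}$ and of $P_1,\dots,P_{m-1}$. So $\mathcal B$ lies in the image of a polynomial map with
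\[
 (m-1)\dim\mathcal R_{k+1}+O(k^{\nu-1})
\]
arguments. Since $\dim\mathcal R_{k+1}\sim k^\nu/\nu!$, we can fix $k$ so that this number is less than $m\dim\mathcal R_{k+1}$. The components of the map are then algebraically dependent. Hence a nonzero polynomial $R$ vanishes on $\mathcal B$.

\emph{Step 2: almost every sensor avoids them.}
Let $\mathbf P_\xi$ be the tuple of Taylor polynomials of order $k+1$ of $H_0,\dots,H_{m-1}$ at $\xi$, written in the displacement from $\xi$. The maps $T^j|_U$ are embeddings, and the points $T^js_0$ are distinct. By Hermite interpolation, for large $J$ the tuple at $\xi=0$ is a surjective affine function of the perturbing polynomial. So for almost every sensor $R(\mathbf P_\xi)\ne0$ at $\xi=0$, and hence on a neighborhood of $0$.

\emph{Step 3: a separating functional.}
Within this neighborhood choose a nonempty open set $\Omega$ on which $\dim V(\mathbf P_\xi)$ is maximal. Fix an inner product on $\mathcal R_k$. The orthogonal projection onto $V(\mathbf P_\xi)$ is smooth in $\xi\in\Omega$. Write $j_\xi g$ for the Taylor polynomial of order $k$ of $g$ at $\xi$. Let $w(\xi)$ be the component of $j_\xi(\partial_1H_0)$ orthogonal to $V(\mathbf P_\xi)$. It is nonzero by Step~2.

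The formula $\mathcal Dg(\xi)=\langle w(\xi),j_\xi g\rangle$ defines a linear differential operator with smooth coefficients on $\Omega$. By Taylor's formula it annihilates every sum \eqref{eq:sums} with $\ell=\nu-1$ and smooth $F_S$. Also $\mathcal D(\partial_1H_0)=|w|^2>0$. Take a nonzero $\chi\ge0$ in $C_c^\infty(\Omega)$ and put $\rho=\mathcal D^*\chi$, where $\mathcal D^*$ is the formal adjoint. Then $\int\rho g\,d\xi=0$ for all these sums $g$. By uniform approximation the same holds when the $F_S$ are only continuous. Consequently
\[
 \|\rho\|_{L^1}\,\|\mathcal L_fh-g\|_\infty\ge\int\chi|w|^2\,d\xi>0.\qedhere
\]
\end{proof}

At fan-in $\nu$ there is no local obstruction, because $\nu$ samples are typically local coordinates on $U$. The next argument is global. It places many pieces of $U$ over the same region of sample space and counts Fourier modes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
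\emph{Step 1: the sensors.}
Choose linear forms $\Lambda_0,\dots,\Lambda_{m-1}$ on $\R^\nu$, any $\nu$ of them independent, with $|\Lambda_j|\le1/4$ on $[-1,1]^\nu$. Let $2\gamma>0$ be the least singular value among the matrices $(\Lambda_j)_{j\in S}$ with $|S|=\nu$. Fix positive integers
\[
 K\ge2\sqrt\nu/\gamma,\qquad W>2\binom m\nu K^\nu.
\]
Choose smooth embeddings $\iota_1,\dots,\iota_W:[-1,1]^\nu\to U$ with disjoint images, so close to $s_0$ that all the cubes $T^j\iota_a([-1,1]^\nu)$, $0\le j<m$, are pairwise disjoint. There is a $C^\infty$ sensor $h_*$ with $h_*\circ T^j\circ\iota_a=\Lambda_j$ for all $j$ and $a$.

Let $h$ be any $C^\infty$ sensor sufficiently $C^1$-close to $h_*$. For $|S|=\nu$, the map $G_{S,a}=\Phi_S\circ\iota_a$ then takes values in $(-\frac12,\frac12)^\nu$, and its Jacobian has least singular value at least $\gamma$ everywhere.

\emph{Step 2: cancelling low frequencies.}
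Fix $\chi\ge0$ in $C_c^\infty((-1,1)^\nu)$ with $\chi=1$ on $[-\frac12,\frac12]^\nu$. Let $\lambda$ be a positive integer. Let $w_1,\dots,w_W$ be real trigonometric polynomials of period one with frequencies $k\in\mathbb Z^\nu$, $\|k\|_\infty\le\lambda$. Define
\[
 \mu=\sum_a(\iota_a)_*(\chi w_a\,d\xi),\qquad\mu_S=(\Phi_S)_*\mu,
\]
and regard $\mu_S$ as a measure on $\R^\nu/\mathbb Z^\nu$. Impose $\widehat{\mu_S}(\eta)=0$ for all $|S|=\nu$ and $\|\eta\|_\infty\le K\lambda$. These are at most $2\binom m\nu(2K\lambda+1)^\nu$ real homogeneous linear conditions on $W(2\lambda+1)^\nu$ real unknowns. By the choice of $W$ there is a nonzero solution. Normalize it so that $\|\mu\|=1$. Since $\chi=1$ on a full period, $|\widehat{w_a}(k)|\le1$ for all $a$ and $k$.

\emph{Step 3: high frequencies are small.}
We have
\[
 \widehat{\mu_S}(\eta)=\sum_{a,k}\widehat{w_a}(k)\int\chi(\xi)\exp\bigl(2\pi\mathrm i\,(k\cdot\xi-\eta\cdot G_{S,a}(\xi))\bigr)\,d\xi.
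\]
Let $\|\eta\|_\infty>K\lambda$. Then $|k|\le\sqrt\nu\,\lambda\le\gamma|\eta|/2$. The phases $(k\cdot\xi-\eta\cdot G_{S,a}(\xi))/|\eta|$ thus have gradient of norm at least $\gamma/2$. Their derivatives of each order are bounded independently of $\lambda$, $k$ and $\eta$. Integrating by parts $2\nu+1$ times bounds each integral by $C|\eta|^{-2\nu-1}$. Hence
\[
 \|\mu_S\|\le\sum_\eta|\widehat{\mu_S}(\eta)|\le CW(2\lambda+1)^\nu\sum_{\|\eta\|_\infty>K\lambda}|\eta|^{-2\nu-1}\le\frac{C'}\lambda,
\]
with $C'$ independent of $\lambda$.

\emph{Step 4: conclusion.}
Suppose that a layer of fan-in at most $\nu$ were universal. Every $g\in C(\A)$ would then be a sum \eqref{eq:sums} with $\ell=\nu$. By the open mapping theorem we could choose $\|F_S\|_\infty\le C''\|g\|_\infty$. Integrating against $\mu$ and taking the supremum over $\|g\|_\infty\le1$ gives
\[
 1=\|\mu\|\le C''\sum_S\|\mu_S\|\le\binom m\nu\frac{C'C''}{\lambda}.
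\]
This is false for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Here $D=\nu=d$ and $r=d+1$. The layers in \eqref{eq:two} and \eqref{eq:one} read $2d+1$ and $3d+1$ samples, and they give all the upper bounds. Sternfeld's theorem gives the lower bound on the width. Theorem~\ref{thm:lower}(iii) gives the lower bound on the fan-in.

Finally, a single channel of length $\ell$ supplies at most $m-\ell+1$ distinct units. Universality forces $m-\ell+1\ge2d+1$. If $m\le3d$, this gives $\ell\le d$, which Theorem~\ref{thm:lower}(iii) excludes on a nonempty open set of sensors.
\end{proof}

\begin{remark}[The jet alone]
Two channels can be necessary even to approximate the jet. Take the system of Theorem~\ref{thm:lower}(i) with $d\ge2$ and $2d+1\le m<3d$. It satisfies (S) with $U$ the interior of a $d$-dimensional face. A one-channel network has either at most $2d$ distinct units or filter length less than $d$. By parts (i) and (ii) of Theorem~\ref{thm:lower}, its error for the jet of order $2d$ is bounded away from zero for almost every smooth sensor in an open set. For almost every such sensor, the two-channel formula \eqref{eq:two} is exact.
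\end{remark}

\end{document}
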